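# Shuffle-Once with Variance Reduction: A Sharp Stepsize Threshold and Faster Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to train a model is to shuffle the data once and sweep through it repeatedly in that order. For SVRG run this way (SO-SVRG), Malinovsky, Sailanbayev and Richtárik (2021) gave a bound of $\mathcal O(n\kappa^{3/2}\log\frac1\varepsilon)$ gradient evaluations, where $n$ is the number of convex components and $\kappa$ is the condition number. Later work on related methods reached $\mathcal O(n\kappa\log\frac1\varepsilon)$, the cost of gradient descent. First, we show that in dimension $d$, with no change to the algorithm or the assumptions, SO-SVRG needs only
$$\tilde{\mathcal O}\Big(\big(n+\kappa\, n^{1/4}\min\{n,d\}^{3/4}\big)\log\tfrac1\varepsilon\Big)$$
gradient evaluations with high probability. Second, we show that the exponents $1/4$ and $3/4$ are exact. If our stepsize is increased by a polylogarithmic factor, the method can fail to converge for most permutations.

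## 1 Introduction

Fitting a model with $d$ parameters to $n$ training examples leads to the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{j=1}^n f_j(x).$$
We consider convex $L$-smooth losses with a $\mu$-strongly convex average, and write $\kappa=L/\mu$.

**Variance reduction.** SVRG (Johnson & Zhang, 2013) corrects each stochastic gradient using a full gradient computed at a control point. With independent sampling it needs $\mathcal O((n+\kappa)\log\frac1\varepsilon)$ component gradients. Gradient descent (GD) needs $\mathcal O(n\kappa\log\frac1\varepsilon)$.

**Shuffling.** Implementations usually follow a permutation of the data. Random reshuffling (RR) draws a new one in each epoch, while Shuffle-Once (SO) keeps the first and so allows sequential data access. For the theory without variance reduction, see Nagaraj et al. (2019), Mishchenko et al. (2020) and Liu (2026).

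**Combining the two.** The main theorem of Malinovsky et al. (2021) gives $\mathcal O(\kappa^{3/2}\log\frac1\varepsilon)$ epochs for RR-SVRG and SO-SVRG. They improve this to $\mathcal O(\kappa\log\frac1\varepsilon)$ when $n\gtrsim\kappa$. Other variance-reduced methods attain the latter rate for all $n$ under a fixed order (Mokhtari et al., 2018; Huang et al., 2021; Medyakov et al., 2025; Nguyen et al., 2025). These rates only match GD. Shamir (2016) obtains a faster rate for least squares with large $n$, using inner loops so short that no index is sampled twice in the whole run.

**The difficulty with a single shuffle.** After one epoch, the control point depends on the permutation that will be used next. The permutation can therefore no longer be treated as fresh randomness. We determine how much this dependence costs.

## 2 Contributions

Table 1 compares our results with earlier ones.

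$\diamond$ **A faster rate.** SO-SVRG converges with stepsizes of order $1/(Ln^{1/4}\min\{n,d\}^{3/4})$, up to logarithms (Theorem 1). For $d\le n$, this improves the $n\kappa$ complexity by a factor of $\min\{\kappa,(n/d)^{3/4}\}$, again up to logarithms.

$\diamond$ **A matching lower bound.** At slightly larger stepsizes the iterates can be trapped forever, even when every $f_j$ is strongly convex (Theorem 2).

**Table 1.** Gradient complexity under a single shuffle, with logarithmic factors omitted.

| Algorithm | Complexity | Memory | Citation |
|---|---|---|---|
| SO-SVRG | $n\kappa^{3/2}$, or $n\kappa$ if $n\gtrsim\kappa$ | $d$ | Malinovsky et al. (2021) |
| DIAG, Prox-DFinito (strongly convex $f_j$) | $n\kappa$ | $nd$ | Mokhtari et al. (2018), Huang et al. (2021) |
| Modified SVRG and SARAH | $n\kappa$ | $d$ | Medyakov et al. (2025), Nguyen et al. (2025) |
| **SO-SVRG** | $n+\kappa n^{1/4}\min\{n,d\}^{3/4}$ | $d$ | this paper |

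## 3 Description of the Algorithm

We study Algorithm 2 of Malinovsky et al. (2021) unchanged. Each epoch costs $\mathcal O(n)$ component gradients.

> **SO-SVRG.** Input: a stepsize $\gamma>0$ and $x_0\in\mathbb R^d$.
>
> Draw one uniform permutation $(\pi_0,\dots,\pi_{n-1})$ of $\{1,\dots,n\}$.
>
> For $t=0,1,\dots$, set $y=x_t^0=x_t$ and compute
> $$x_t^{i+1}=x_t^i-\gamma\big(\nabla f_{\pi_i}(x_t^i)-\nabla f_{\pi_i}(y)+\nabla f(y)\big),\qquad i=0,\dots,n-1.$$
> Then set $x_{t+1}=x_t^n$.

## 4 Assumptions and Notation

**Assumption 1.** Each $f_j$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex with minimizer $x_*$.

This assumption holds throughout. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Put
$$\beta=\gamma L,\qquad h=\gamma n,\qquad A=\kappa(1+h\mu),\qquad q=1-\tfrac1{16}\min\{1,h\mu\}.$$
The Bregman divergence is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and the GD map is $G(x)=x-\gamma\nabla f(x)$. The Moreau envelope of $f$ is
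$$F(y)=\min_x\Big\{f(x)+\tfrac1{2h}\|x-y\|^2\Big\}.$$
We denote the minimizer by $p(y)$ and set $r(y)=\|y-p(y)\|$. The error of the SVRG estimator is
$$\xi_j(x,y)=\nabla f_j(x)-\nabla f_j(y)+\nabla f(y)-\nabla f(x).$$

## 5 Comparison with Gradient Descent via Regular Permutations

We isolate a deterministic property of the permutation that makes an epoch contract. We then show that a random permutation has this property at all relevant control points at once.

Let $I$ be an interval of $m$ consecutive positions. Write $X_I(w;y)$ for the result of running the inner steps in $I$ from $w$ with control point $y$. Along the GD path $z_i=G^i(w)$, define
$$\sigma_I^2=\sum_{i=0}^{m-1}\frac1n\sum_{j=1}^n\|\xi_j(z_i,y)\|^2,\qquad \rho_I=\max_{0\le i<m}\|z_i-y\|.$$

**Definition 1.** The permutation $\pi$ is *$\tau$-regular at $y$* if, for every interval $I$ and every $w$ with $\|w-x_*\|\le3n\|y-x_*\|$,
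$$\|X_I(w;y)-G^{|I|}(w)\|\le\gamma\sqrt\tau\,\sigma_I+2\beta\tau\big(\rho_I+r(y)\big).\tag{1}$$

**Lemma 1.** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $1\le\tau\le n$ and $\beta\le c_0n^{-1/4}\tau^{-3/4}$. Then there is $\theta\in(0,1]$, depending only on $\beta\tau$, such that
$$V:=(1-\theta)F+\theta f-f(x_*)$$
satisfies $V(y^+)\le qV(y)$ whenever $\pi$ is $\tau$-regular at $y$. Here $y^+$ is the output of an epoch started at $y$.

**Lemma 2.** Let $\beta\le1$.

(a) Every permutation is $n$-regular at every point.

(b) There is an absolute constant $C_0$ with the following property. Suppose that $\beta\ge c_0/n$, $0<R_-\le R_+$, $\delta\in(0,1)$ and
$$C_0\Big(d\log(3n\kappa)+\log\frac{1+\log(R_+/R_-)}{\delta}\Big)\le\tau\le n.$$
Then, with probability at least $1-\delta$, $\pi$ is $\tau$-regular at every $y$ with $R_-\le\|y-x_*\|\le R_+$.

The proofs adapt several known ideas. Shamir (2016) used uniform concentration for sampling without replacement, and Nagaraj et al. (2019) used nonexpansiveness of gradient steps in that setting. The Moreau envelope serves as a potential in Davis & Drusvyatskiy (2019). Shrinking suffixes control the last iterate in Shamir & Zhang (2013) and Jain et al. (2019).

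## 6 Convergence Analysis

### 6.1 Upper Bound for SO-SVRG

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Suppose that Assumption 1 holds. Fix $\varepsilon,\delta\in(0,1)$ and $R>0$, and let
$$d_\star=\min\Big\{n,\ d\log(3n\kappa)+\log\frac{\log(3/\varepsilon)}{\delta}\Big\},\qquad \gamma\le\frac{c}{L\,n^{1/4}d_\star^{3/4}}.$$
Then, with probability at least $1-\delta$, the iterates of SO-SVRG satisfy
$$\|x_t-x_*\|^2\le\max\{Aq^t,\varepsilon\}\,R^2$$
simultaneously for all $t\ge0$ and all $x_0$ with $\|x_0-x_*\|\le R$. If $\gamma\le c/(Ln)$, the bound holds for every permutation, with $\varepsilon$ replaced by $0$.

**Corollary 1.** Take $\gamma=\min\{c/(Ln^{1/4}d_\star^{3/4}),\,1/(n\mu)\}$. With probability at least $1-\delta$, we have $\|x_T-x_*\|^2\le\varepsilon\|x_0-x_*\|^2$ after
$$T=\mathcal O\Big(\Big(1+\kappa\Big(\frac{d_\star}{n}\Big)^{3/4}\Big)\log\frac{2\kappa}\varepsilon\Big)$$
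epochs.

This is never more than $\mathcal O(\kappa\log\frac{2\kappa}\varepsilon)$. It is below the $\sqrt\kappa$ rate of accelerated GD when $n\gg d_\star\kappa^{2/3}$. When $n\ge d_\star\kappa^{4/3}$, logarithmically many epochs suffice.

The same proof covers the first $T$ epochs of RR-SVRG, after replacing $\delta$ by $\delta/T$ in $d_\star$. We claim no optimality for that method.

### 6.2 Lower Bound for SO-SVRG

Informally, the exponents come from a feedback loop. A control point in $\mathbb R^d$ can encode about $d$ bits of the permutation. The errors of one epoch can then turn a unit displacement in a steep direction into a displacement of size $\beta\sqrt{nd}$ in a flat direction. The last $d$ steps of the next epoch return a fraction $\beta d$ of it to a steep direction. The loop sustains itself once $\beta^2n^{1/2}d^{3/2}\gtrsim1$.

**Theorem 2.** Let $n$ exceed a sufficiently large absolute constant, and suppose that
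$$\log^4n\le d\le n,\qquad \kappa\ge(n/d)^{3/4}\log^4n,\qquad \gamma\ge\frac{\log^3n}{L\,n^{1/4}d^{3/4}}.$$
There are $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_n$ on $\mathbb R^d$ and a deterministic point $\bar x$ such that, with probability at least $3/4$, both of the following hold.

(a) From $x_0=\bar x$, SO-SVRG satisfies $\|x_t-x_*\|^2>e^{-5n^2}\|x_0-x_*\|^2$ for all $t$.

(b) From some $x_0$ that depends on $\pi$ and has $\|x_0-x_*\|=1$, it satisfies $\|x_t-x_*\|\ge0.9$ for all $t$.

For $d>n$, use the instance of dimension $n$ and add coordinates with the common loss $\frac\mu2\|\cdot\|^2$. The condition on $\kappa$ only excludes cases in which Corollary 1 already gives polylogarithmically many epochs.

Part (b) shows that the stepsize in Theorem 1 is sharp up to logarithms, even for $\varepsilon=1/2$. Part (a) gives a lower bound for a fixed starting point at high accuracy.

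**Corollary 2.** Let $n,d,\kappa$ be as in Theorem 2, and let $\varepsilon\le e^{-5n^2}$. Suppose that $\gamma$ and $T$ guarantee $\|x_T-x_*\|^2\le\varepsilon\|x_0-x_*\|^2$ with probability at least $1/2$, for each instance and each fixed $x_0$. Then
$$T\ge\frac{\kappa}{4\log^3n}\Big(\frac dn\Big)^{3/4}\log\frac1\varepsilon .$$

This matches Corollary 1 up to powers of $\log(n\kappa)$, provided that $\log\log\frac1\varepsilon\le d$.

Theorem 3 of Malinovsky et al. (2021) asserts convergence of both RR-SVRG and SO-SVRG with $\gamma L\asymp(n\kappa)^{-1/2}$, for strongly convex components and large $n$. Its proof conditions on $x_t$ and treats the permutation as uniform, which is justified only for RR. Theorem 2 with $d=n$ and $\kappa=\log^4n$ shows that the assertion fails for SO. We therefore omitted it from Table 1.

Our construction uses maxima of nearly orthogonal affine functions, following Feldman (2016). Iterates that memorize the sample appear in generalization lower bounds such as that of Amir et al. (2021).

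## 7 Conclusion

We have located the stepsize threshold of SO-SVRG up to logarithmic factors. One shuffle is enough to outperform GD when the sample size exceeds the dimension by more than logarithmic factors. The lower bound concerns this algorithm with a constant stepsize and $d\ge\log^4n$. We leave open the threshold in smaller dimensions, and a matching bound for a fixed starting point at moderate accuracy.

# Appendix

We normalize $x_*=0$ and $f(x_*)=0$. Auxiliary symbols are local to each section.

## A Basic Facts

**Smooth convex functions.** If $\varphi$ is convex and $L$-smooth, then
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\min\big\{2LD_\varphi(x,y),\ L\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\big\}.\tag{2}$$
Consequently, a gradient step with stepsize at most $2/L$ is nonexpansive. Smoothness, (2) and Young's inequality also give
$$D_\varphi(x,p)\le2D_\varphi(x',p)+L\|x-x'\|^2.\tag{3}$$
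For $\beta\le1$, $z_i=G^i(z_0)$ and any $v$, the standard GD estimate is
$$f(z_m)\le\frac1m\sum_{i=1}^mf(z_i)\le f(v)+\frac{\|z_0-v\|^2-\|z_m-v\|^2}{2\gamma m}.\tag{4}$$

**Inner steps.** We have $\sum_j\xi_j(x,y)=0$ and $\|\xi_j(x,y)\|\le2L\|x-y\|$. For $\beta\le1$, an inner step is nonexpansive in the current point and $2$-Lipschitz in the control point. Hence
$$\|X_I(w;y)-X_I(w';y')\|\le\|w-w'\|+2n\|y-y'\|.\tag{5}$$
Since $X_I(0;0)=0$, every iterate of an epoch started at $y$ has norm at most $3n\|y\|$.

**Moreau envelopes.** For convex $\varphi$, the function $y\mapsto\min_x\{\varphi(x)+\frac1{2t}\|x-y\|^2\}$ is convex and $1/t$-smooth. If $p$ is the minimizer, the gradient is $(y-p)/t\in\partial\varphi(p)$. Strong convexity of $f$ gives $\|p(y)\|\le\|y\|/(1+h\mu)$ and $f(x)\ge\frac\mu2\|x\|^2$. Therefore
$$r(y)\ge\frac{h\mu}{1+h\mu}\|y\|,\qquad \frac L{2A}\|y\|^2\le F(y)\le V(y)\le f(y)\le\frac L2\|y\|^2.\tag{6}$$

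**Probability.** We use three classical results.

- *Freedman (1975).* If martingale differences are bounded by $B$ and their conditional variances sum to at most $v$, their sum exceeds $\sqrt{2vs}+\frac23Bs$ with probability at most $e^{-s}$.
- *Hoeffding (1963).* A sum of $m$ draws from a population in $[-1,1]$, with or without replacement, exceeds its mean by $t$ with probability at most $e^{-t^2/(2m)}$.
- *Vatutin & Mikhailov (1982).* A hypergeometric variable is distributed as a sum of independent Bernoulli variables. By the Berry–Esseen theorem, its standardized distribution function is within $\mathcal O(1/\sigma)$ of the normal one, where $\sigma^2$ is its variance.

## B Proof of Lemma 1

Implicit constants in this section do not depend on $c_0$. Write
$$p=p(y),\quad r=r(y),\quad g=\nabla f(p)=\frac{y-p}h,\quad P=\frac{r^2}h,\quad H(x)=D_f(x,p).$$
Let $\Delta(x)=f(x)-F(x)\ge0$ and $\Delta=\Delta(y)$, so that $V(y)=F(y)+\theta\Delta$. Since $F(y)=f(p)+P/2$ and $F(x)\ge F(y)+\langle g,x-y\rangle$,
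$$H(y)\le\Delta,\qquad \Delta(x)\le H(x)+P/2\quad\text{for all }x.\tag{7}$$
Bounding a variance by a second moment and applying (2) at $p$ gives
$$\frac1n\sum_j\|\xi_j(z,y)\|^2\le\frac1n\sum_j\|\nabla f_j(z)-\nabla f_j(y)\|^2\le4L\big(H(z)+\Delta\big).\tag{8}$$

**Step 1: shrinking intervals.** Let $K=\max\{0,\lfloor\log_2(\beta n/2)\rfloor\}$. Split the epoch into consecutive intervals $I_0,\dots,I_K$ with lengths $\ell_k=\lfloor n2^{-k-1}\rfloor$ for $k\ge1$ and $\ell_0=n-\sum_{k=1}^K\ell_k$. Then
$$n2^{-k-2}\le\ell_k\le n2^{-k},\qquad \beta\ell_K\le4,\qquad \sum_{k=1}^K\frac1{\ell_k}\le4\beta.\tag{9}$$
Put
$$\eta=\beta\tau,\qquad\Lambda=\eta^2\beta n,\qquad\omega=(K+1)\eta+\eta\Lambda.$$
The stepsize condition gives $\eta\le c_0(\tau/n)^{1/4}$, $K\le\log_2(n/\tau)$ and $\eta\Lambda=\beta^4\tau^3n\le c_0^4$. Thus $\omega\lesssim c_0$, and we may assume that $\omega$ is below any required absolute constant.

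**Step 2: the error on one interval.** Let $u_k$ be the inner iterate at the start of $I_k$, and let $u_{K+1}=y^+$. Set $v_0=p$, $v_{k+1}=G^{\ell_k}(u_k)$ and $e_k=\|u_k-v_k\|$. In particular, $e_0=r$. Define
$$E=\sum_{k=1}^{K+1}e_k,\qquad\rho=4r+E,\qquad S=\sum_{k=0}^K\frac{e_k^2}{2\gamma\ell_k},\qquad Q=S+\frac{\rho^2}h.$$

Nonexpansiveness gives $\|G(x)-p\|\le\|x-p\|+r/n$. Hence every point $z=G^i(u_k)$ with $0\le i\le\ell_k$ satisfies $\|z-p\|\le2r+E$. For these points,
$$\|z-y\|+r\le\rho,\qquad H(z)\le f(z)-f(p)+\rho^2/h.$$
By (4) with $v=v_k$ and induction on $k$,
$$f(v_{k+1})\le\frac1{\ell_k}\sum_{i=1}^{\ell_k}f(G^i(u_k))\le f(v_k)+\frac{e_k^2}{2\gamma\ell_k}\le f(p)+S.$$
It follows that $H(v_k)\le Q$ for $0\le k\le K+1$, and that $\sum_{i=1}^{\ell_k}H(G^i(u_k))\le\ell_kQ$. By (3), also
$$H(u_k)\le2Q+Le_k^2\le2Q+2\ell_kS.$$
Therefore $\sum_{i=0}^{\ell_k-1}H(G^i(u_k))\le5\ell_kQ$. By (8), the path from $u_k$ has $\sigma_{I_k}^2\le20L\ell_k(\Delta+Q)$. Since $\|u_k\|\le3n\|y\|$, regularity yields
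$$e_{k+1}\le\sqrt{20\eta\gamma\ell_k(\Delta+Q)}+2\eta\rho.\tag{10}$$

**Step 3: closing the estimates.** Summing (10) and using (9) gives
$$E\le4\sqrt{20\eta h(\Delta+Q)}+2\omega(4r+E).$$
For $\omega\le1/4$, this implies
$$E^2/h\lesssim\eta(\Delta+Q)+\omega^2P,\qquad\rho^2/h\lesssim P+\eta(\Delta+Q).\tag{11}$$
Next, square (10) and use (9) together with $\eta^2L=\Lambda/h$:
$$S+Le_{K+1}^2\lesssim P+(K+1)\eta(\Delta+Q)+\Lambda\rho^2/h.$$
Combining this with (11) gives $Q+Le_{K+1}^2\lesssim(1+\Lambda)P+\omega(\Delta+Q)$. For small $\omega$, we absorb the last $Q$ on the left:
$$Q+Le_{K+1}^2\lesssim(1+\Lambda)P+\omega\Delta.\tag{12}$$
By (7) and (3), $\Delta(y^+)\le2Q+Le_{K+1}^2+P/2$. Insert (12) here and in (11), and use $\eta(1+\Lambda)\le\omega$. For an absolute constant $C_1$, we obtain
$$\Delta(y^+)\le C_1(1+\Lambda)P+C_1\omega\Delta,\qquad \frac{33E^2}h\le C_1\eta\Delta+C_1\omega P.\tag{13}$$

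**Step 4: decrease of the envelope.** Let $z=G^n(y)$. Inequality (4) with $v=p$ gives
$$F(z)\le f(z)\le F(y)-\frac{\|z-p\|^2}{2h}.$$
The definition of $F$ gives
$$F(z)\le f(p)+\frac{\|z-p\|^2}{2h}=F(y)-\frac P2+\frac{\|z-p\|^2}{2h}.$$
Averaging the two bounds shows that $F(z)\le F(y)-P/4$.

Nonexpansiveness of $G$ gives $\|y^+-z\|\le E$ and $\|z-y\|\le3r$. Since $F$ is $1/h$-smooth, $\|\nabla F(z)\|\le4r/h$, and
$$F(y^+)\le F(z)+\frac{4rE}h+\frac{E^2}{2h}\le F(y)-\frac P8+\frac{33E^2}h.\tag{14}$$

**Step 5: contraction.** Set $\theta=4C_1\eta$. Choose $c_0$ small enough that, in addition, $(C_1+4C_1^2)\omega\le1/16$. Then $\theta\le1$, and (13) and (14) give
$$V(y^+)\le F(y)-\frac P{16}+\frac\theta2\Delta.$$
Strong convexity gives $f(p)\le\|g\|^2/(2\mu)=P/(2h\mu)$, so $P\ge\min\{1,h\mu\}F(y)$. Since $q\ge1/2$, we conclude that $V(y^+)\le qV(y)$. $\square$

## C Proof of Lemma 2

We begin with a concentration inequality. Here $\mathbb E_i$ denotes expectation conditional on $\mathcal F_i$.

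**Lemma 3.** Let $a_0=0$, and let the vectors $a_i$ and $\zeta_{i-1}$ be $\mathcal F_i$-measurable. Suppose that, for $i<m$,
$$\|a_{i+1}\|^2\le\|a_i\|^2+2\langle\zeta_i,a_i\rangle+2\|\zeta_i\|^2.\tag{15}$$
Suppose also that $\|\zeta_i\|\le B$ and $\sum_{i<m}\mathbb E_i\|\zeta_i\|^2\le v$ for constants $B,v$, and that $\langle\mathbb E_i\zeta_i,a_i\rangle\le b_i\|a_i\|$ for random $b_i\ge0$. Then, for $s\ge1$, with probability at least $1-e^{-s}$,
$$\|a_m\|\le5(\sqrt{sv}+sB)+\sum_{i<m}b_i.$$

*Proof.* We may assume that $B>0$. Set
$$\phi_i=\sqrt{\|a_i\|^2+(\sqrt v+B)^2},\qquad Y_i=\frac{\langle\zeta_i,a_i\rangle+\|\zeta_i\|^2}{\phi_i}.$$
Concavity of the square root gives $\phi_{i+1}\le\phi_i+Y_i$. Moreover, $|Y_i|\le2\|\zeta_i\|$ and $\sum_i\mathbb E_iY_i\le\sqrt v+\sum_ib_i$. By Freedman's inequality, with probability at least $1-e^{-s}$,
$$\sum_i(Y_i-\mathbb E_iY_i)\le\sqrt{8vs}+\tfrac83Bs.$$
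Adding these bounds to $\phi_0=\sqrt v+B$ proves the claim. $\square$

**The deviation from GD.** Fix $w$, $y$ and an interval $I$ of length $m$, containing the labels $j_0,\dots,j_{m-1}$. Let $x^i$ be the inner iterates from $w$, and put $z_i=G^i(w)$ and $a_i=x^i-z_i$. Then
$$a_{i+1}=a_i-\gamma\big(\nabla f_{j_i}(x^i)-\nabla f_{j_i}(z_i)\big)+\zeta_i,\qquad\zeta_i=-\gamma\xi_{j_i}(z_i,y).$$
Nonexpansiveness gives $\|a_m\|\le\sum_i\|\zeta_i\|\le2\beta n\rho_I$, which proves (a). Expanding the square and using (2) with $\beta\le1$ shows that (15) holds.

**Concentration for fixed $(w,y,I)$.** First suppose that $m\le\lceil n/2\rceil$. Let $\mathcal F_i$ be generated by $j_0,\dots,j_{i-1}$ only, and put $v_i=\frac1n\sum_j\|\xi_j(z_i,y)\|^2$. Given $\mathcal F_i$, the label $j_i$ is uniform on the other $n-i\ge n/2$ labels. Hence
$$\mathbb E_i\|\zeta_i\|^2\le2\gamma^2v_i,\qquad b_i:=\|\mathbb E_i\zeta_i\|\le\frac{2\gamma}n\Big\|\sum_{l<i}\xi_{j_l}(z_i,y)\Big\|.$$

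For fixed $i$, the point $z_i$ is deterministic. The partial sums $S_l=\sum_{l'<l}\xi_{j_{l'}}(z_i,y)$ have conditional mean increment $-S_l/(n-l)$, so Lemma 3 applies to them with zero bias terms. With probability at least $1-e^{-s}$,
$$\|S_i\|\le5\big(\sqrt{2siv_i}+2sL\rho_I\big).$$
A union bound and the Cauchy–Schwarz inequality give $\sum_ib_i\lesssim\gamma\sqrt s\,\sigma_I+\beta s\rho_I$. Applying Lemma 3 to $(a_i)$ now yields
$$\|X_I(w;y)-G^m(w)\|\lesssim\gamma\sqrt s\,\sigma_I+\beta s\rho_I,\tag{16}$$
except with probability $(m+1)e^{-s}$.

Split a longer interval into two halves $I'$ and $I''$. Apply (16) to them from the deterministic points $w$ and $G^{|I'|}(w)$, respectively. By (5), the two errors add.

Thus there is an absolute constant $C$ such that, for $\tau\ge C$ and any fixed $(w,y,I)$,
$$\|X_I(w;y)-G^{|I|}(w)\|\le\gamma\sqrt\tau\,\sigma_I+2\beta\tau\rho_I,\tag{17}$$
except with probability $3ne^{-\tau/C}$.

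**Uniformity.** Cover the annulus by at most $1+\log_2(R_+/R_-)$ shells $R'\le\|y\|\le2R'$. For each shell, take a $\nu$-net of the ball of radius $6nR'$, where
$$\nu=\frac{c_0^2R'}{12n^2\kappa}.$$
The net can be chosen with at most $(1+144n^3\kappa/c_0^2)^d$ points. For large enough $C_0$, a union bound shows that, with probability at least $1-\delta$, (17) holds for all shells, all intervals and all pairs of net points.

Since $\tau\le n$ and $\beta\le1$, each of the three terms in (17) is $2n$-Lipschitz in each of $w$ and $y$. Passing from net points to arbitrary points therefore costs at most $12n\nu$. Finally, $\beta\ge c_0/n$ and (6) give $r(y)\ge c_0R'/(2\kappa)$. Hence $12n\nu\le2\beta\tau r(y)$, which proves (1). $\square$

## D Analysis of SO-SVRG

### D.1 Proof of Theorem 1

If $\beta\le c_0/n$, apply Lemma 2(a) and Lemma 1 with $\tau=n$. By (6), $\|x_t\|^2\le Aq^t\|x_0\|^2$ for every permutation.

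Now suppose that $\beta>c_0/n$. Let $C_2\ge1$ be a large absolute constant, and set $c=c_0C_2^{-3/4}$ and $\tau=C_2d_\star$. Then
$$c_0/n<\beta\le c_0n^{-1/4}\tau^{-3/4}.$$
Hence $\tau<n$, and $d_\star$ equals the second entry of the minimum defining it. Put
$$R_+=\sqrt A\,R,\qquad R_-=\frac{\sqrt\varepsilon\,R}{3n\sqrt A}.$$
Since $A\le2n\kappa$, we have $1+\log(R_+/R_-)\lesssim\log(3n\kappa)\log(3/\varepsilon)$. Lemma 2(b) therefore applies if $C_2$ is large enough.

On its event, we prove by induction that
$$V(x_t)\le\tfrac L2R^2\max\{q^t,\varepsilon/A\}.$$
This holds at $t=0$ by (6). If it holds at $t$, then $\|x_t\|\le R_+$, and there are two cases.

- If $\|x_t\|\ge R_-$, Lemma 1 gives $V(x_{t+1})\le qV(x_t)$.
- If $\|x_t\|<R_-$, then $V(x_{t+1})\le\frac L2(3nR_-)^2=\frac L2R^2\varepsilon/A$.

This completes the induction, and (6) gives the theorem. $\square$

### D.2 Proof of Corollary 1

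The chosen stepsize gives $A\le2\kappa$ and $h\mu=\min\{1,\,c(n/d_\star)^{3/4}/\kappa\}$. Apply Theorem 1 with $R=\|x_0\|$ and $T=\lceil\frac{16}{h\mu}\log\frac{2\kappa}\varepsilon\rceil$. $\square$

## E Analysis of the Lower Bound

### E.1 Proof of Theorem 2

We associate two balls with a short summary of the permutation, and make the control point alternate between them. One extra coordinate records the permutation and steers a fixed starting point into the correct pair. All limits below are as $n\to\infty$, uniformly in the other parameters.

**Step 1: parameters.** If $\gamma L\ge2$, the functions $f_j(x)=\frac L2\|x\|^2$ prove the theorem. Otherwise, decrease $L$ if necessary so that $\gamma L\le\log^{-5/2}n$, and rescale to $L=1$. We may thus assume that
$$\frac{\log^3n}{n^{1/4}d^{3/4}}\le\gamma\le\log^{-5/2}n,\qquad\kappa\ge\tfrac12(n/d)^{3/4}\log^{3/2}n.$$
In particular, $\gamma\ge1/n$. Define
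$$k=\Big\lfloor\min\Big\{\frac1\gamma,\frac d{200\log n}\Big\}\Big\rfloor,\qquad N=\min\Big\{\frac n{10\log n},\frac\kappa{2\gamma}\Big\},\qquad W=\lceil2N\log n\rceil,$$
$$\lambda=\frac1{\gamma N},\qquad b=\frac1{240}\sqrt{\frac kW},\qquad M=\frac{\gamma Nb}{6400}.$$
Then $k\gtrsim\log^{5/2}n$, $\gamma k\le1$, $W\le n/2$ and $\lambda\ge2\mu$. Moreover,
$$\frac Nk\ge\gamma N\ge\gamma^4k^3N\gtrsim\min\Big\{\frac{\gamma n}{\log n},\ \kappa,\ \frac{\gamma^4d^3n}{\log^4n},\ \frac{\gamma^3d^3\kappa}{\log^3n}\Big\}\gtrsim\log^{3/2}n.$$
Note that $(M\gamma k)^2\asymp\gamma^4k^3N/\log n$ and $b^2N\asymp k/\log n$. It follows that $M\le n$ and
$$M\ge M\gamma k\to\infty,\qquad\frac{b^2N}{\log n}\to\infty,\qquad\lambda\to0,\qquad\frac kN\to0,\qquad\frac Nn\to0.\tag{18}$$

**Step 2: the state of a permutation.** Fix $k$ disjoint groups of $\lfloor n/k\rfloor$ labels each. Let $m_l$ count the labels of group $l$ in the last $W$ positions, and let $S$ be the set of the last $k$ labels. The *state* of $\pi$ is $s=(m_1,\dots,m_k,S)$. We write $S_s$ for its last entry. There are at most $n^{2k}$ states.

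Call a state *admissible* if
$$D:=\sum_l|m_l-\mathbb Em_l|\ge\frac{\sqrt{kW}}{120}.$$
Each $m_l$ is hypergeometric with variance $\sigma^2\ge W/(8k)\to\infty$. Hence $\mathbb P(|m_l-\mathbb Em_l|<\sigma/20)\le1/10$ for large $n$. By Markov's inequality, with probability at least $4/5$, at least half of the groups deviate by $\sigma/20$ or more. The state is then admissible.

For an admissible state, let $\epsilon_j=\operatorname{sign}(m_l-\mathbb Em_l)$ if $j$ is in group $l$, and $\epsilon_j=0$ if $j$ is in no group. With $\bar\epsilon=\frac1n\sum_j\epsilon_j$, put
$$c_{s,j}=\frac{bW}D(\epsilon_j-\bar\epsilon).$$
Then $|c_{s,j}|\le1$ and $\sum_jc_{s,j}=0$. For any permutation with state $s$, the average of $c_{s,j}$ over its last $W$ labels is exactly $b$.

Call $\pi$ *typical* if its state $s$ is admissible and, for every interval $J$ within the last $W$ positions,
$$\Big|\sum_{i\in J}(c_{s,\pi_i}-b)\Big|\le\sqrt{6|J|\log n}.\tag{19}$$
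Admissibility and the coefficients depend only on the *set* of the last $W$ labels. Given this set, their order is uniform. By Hoeffding's inequality and a union bound, (19) fails with conditional probability at most $2/n$. Thus $\pi$ is typical with probability at least $3/4$.

**Step 3: convex functions with prescribed gradients.** Work in $\mathbb R^{d-1}$. Choose a unit vector $v$ and, for each admissible state, a unit vector $w_s\perp v$, such that
$$\langle w_s,w_{s'}\rangle\le1/4\qquad(s\ne s').$$
Normalized random sign vectors in $v^\perp$ have this property with positive probability, because $n^{4k}e^{-(d-2)/32}<1$. Let
$$g_{s,j}=w_s-3v+\tfrac1{10}c_{s,j}(v+w_s),$$
so that $\|g_{s,j}\|\le4$. Define
$$\psi_j^A(u)=\tfrac1{640}\max\Big\{0,\ \max_s\langle g_{s,j},u\rangle-\tfrac12\Big\},$$
$$\psi_j^B(u)=\tfrac1{\gamma k}\max\Big\{0,\ \max_{s:\,j\in S_s}\langle w_s,u\rangle-\tfrac M2\Big\}.$$
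Let $\psi_j$ be the sum of their Moreau envelopes with parameter $t=4$. It is convex and $\frac12$-smooth.

Let $\mathcal A_s$ be the closed ball with center $w_s$ and radius $1/40$. Let $\mathcal B_s$ be the closed ball with center $M(v+w_s)$ and radius $M/40$. We claim that
$$\nabla\psi_j(u)=\begin{cases}0,&\|u\|\le1/40,\\ g_{s,j}/640,&u\in\mathcal A_s,\\ \mathbf 1[j\in S_s]\,w_s/(\gamma k),&u\in\mathcal B_s,\end{cases}\tag{20}$$
and that $\|\nabla\psi_j(u)\|\le1/160$ when $\|u\|\le2$.

The Lipschitz constants of $\psi_j^A$ and $\psi_j^B$ are at most $1/160$ and $1/(\gamma k)$. Their envelope gradients at $u$ are therefore subgradients at points within distance $1/40$ and $4/(\gamma k)\le M/40$ of $u$, respectively. The claims follow from four observations.

- If $\|u\|\le1/20$, every $\langle g_{s,j},u\rangle$ is at most $0.2$.
- If $\|u-w_s\|\le1/20$, then $\langle g_{s,j},u\rangle\ge0.7$, while $\langle g_{s',j},u\rangle\le0.475$ for $s'\ne s$.
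- If $\|u-M(v+w_s)\|\le M/20$, every $\langle g_{s',j},u\rangle$ is negative. Also $\langle w_s,u\rangle\ge0.95M$, while $\langle w_{s'},u\rangle\le0.3M$ for $s'\ne s$.
- If $\|u\|<M/2$, then $\psi_j^B(u)=0$.

**Step 4: the trap.** Fix a typical $\pi$ with state $s$. For the components $\frac\lambda2\|u\|^2+\psi_j(u)$, an inner step is
$$u^{i+1}=\Big(1-\frac1N\Big)u^i-\gamma\nabla\psi_{\pi_i}(u^i)+\phi_{\pi_i},\tag{21}$$
where $\phi_j=\gamma\big(\nabla\psi_j(y)-\frac1n\sum_l\nabla\psi_l(y)\big)$. By (20), control points in $\mathcal A_s$ and $\mathcal B_s$ give, respectively,
$$\phi_j^A=\frac M{Nb}\,c_{s,j}(v+w_s),\qquad\phi_j^B=\Big(\frac{\mathbf 1[j\in S_s]}k-\frac1n\Big)w_s.$$
In both cases, (21) is a $(1-1/N)$-contraction and increases the norm by at most $1$.

*Claim.* Suppose that $\|u^{n-W}\|\le3n$ and that the last $W$ steps follow (21). If $\phi=\phi^A$, then $u^n\in\mathcal B_s$. If $\phi=\phi^B$, then $u^n\in\mathcal A_s$.

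We compare with a reference solution $\bar u$ of (21), started at position $n-W$ with norm at most $2n$. Contraction gives
$$\|u^n-\bar u^n\|\le5n\,e^{-W/N}\le5/n.$$

For $\phi^A$, start at $M(v+w_s)$. Suppose that the reference solution lies in $\mathcal B_s$ before each of its first $i$ steps. By (20), its displacement from the center after these steps is
$$\frac M{Nb}(v+w_s)\sum_{l=0}^{i-1}\Big(1-\frac1N\Big)^l\big(c_{s,\pi_{n-W+i-1-l}}-b\big),$$
plus a vector of norm at most $1$ contributed by $\nabla\psi$.

The weighted sum is the expectation of the sum of its first $\min\{m,i\}$ unweighted terms, where $m$ is geometric with mean $N$. By (19) and Jensen's inequality, its absolute value is at most $\sqrt{6N\log n}$. By (18), the displacement is therefore at most
$$M\sqrt{\frac{12\log n}{b^2N}}+1\le\frac M{80}.$$
By induction this holds through the final step. Hence $u^n\in\mathcal B_s$.

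For $\phi^B$, start at $0$. During the first $W-k$ steps the forcing term is $-w_s/n$, so the norm stays at most $N/n$. During the last $k$ steps it stays at most $N/n+1\le2$. Summing (21) over those $k$ steps gives
$$\|\bar u^n-w_s\|\le\frac Nn+\frac kn+\frac{2k}N+\frac{\gamma k}{160}\le\frac1{80}.$$
Hence $u^n\in\mathcal A_s$, and the claim is proved.

Points of both balls have norm at most $2n$, so the claim applies to any epoch started in either ball. A control point that enters one of them alternates between them forever.

**Step 5: recording the permutation.** Add a scalar coordinate $z$ with losses $\frac12\alpha_jz^2$, where $\alpha_j=\frac12+\nu^j$ and $\nu=8^{-n}$. Let $\bar\alpha=\frac1n\sum_j\alpha_j$ and $\vartheta=1-\gamma/2$. An epoch started at $Z$ satisfies
$$z^{i+1}-Z=(1-\gamma\alpha_{\pi_i})(z^i-Z)-\gamma\bar\alpha Z.$$
Comparing with the recursion in which every $\alpha_j$ equals $\frac12$ gives
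$$|z^i-\vartheta^iZ|\le2n\nu|Z|.\tag{22}$$
The endpoint is $z^n=\Gamma(\pi)Z$, where
$$\Gamma(\pi)=1-\gamma\bar\alpha\sum_{i=0}^{n-1}\prod_{l>i}(1-\gamma\alpha_{\pi_l}).$$

We show that $\Gamma$ separates permutations. Given $\pi\ne\pi'$, let $j$ be the smallest label whose positions differ, and call these positions $i_1<i_2$. In the products, replace $\alpha_{j'}$ by $\frac12$ for every $j'>j$. This changes each of the two sums by at most $2n\gamma\nu^{j+1}$.

After the replacement, corresponding products agree unless $i_1\le i<i_2$. For these $i$, they differ by at least $\gamma\nu^j2^{-n}$, always with the same sign. Consequently,
$$|\Gamma(\pi)-\Gamma(\pi')|\ge\tfrac12\gamma^2\nu^j(2^{-n}-4n\nu)\ge\nu^{n+1}.$$
Set $Z_0=3n^3\nu^{-n-1}$. The points $y_\pi=(0,\Gamma(\pi)Z_0)\in\mathbb R^d$ are then at least $3n^3$ apart.

**Step 6: the instance.** For $x=(u,z)$, define
$$\chi_j(x)=\sum_{\pi'\text{ typical}}\Big(1-\frac{\|x-y_{\pi'}\|^2}{n^6}\Big)_+^3\ \frac{\mathbf 1[j\in S_{s(\pi')}]}{\gamma k}\,\langle w_{s(\pi')},u\rangle,$$
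$$f_j(x)=\frac\lambda2\|u\|^2+\psi_j(u)+\frac{\alpha_j}2z^2+\chi_j(x).$$
The summands of $\chi_j$ are $C^2$ and have disjoint supports of radius $n^3$. Hence
$$\|\nabla^2\chi_j\|\lesssim\frac1{n^3\gamma k}\le n^{-2}.$$
Since $\lambda\ge1/n$, this Hessian has norm at most $\lambda/2$ for large $n$. Each $f_j$ is therefore $1$-smooth and $\lambda/2$-strongly convex, and $\lambda/2\ge\mu$.

By (22), all the supports lie in the slab
$$|z-\vartheta^nZ_0|\le3n\nu Z_0.$$
This slab does not meet $\{z=0\}$. Thus $\nabla f_j(0)=0$ and $x_*=0$.

Let $\pi$ be typical with state $s$. From $x_0=(w_s,0)$, the coordinate $z$ remains zero, and $u$ alternates between $\mathcal A_s$ and $\mathcal B_s$. This proves (b).

For (a), take $\bar x=(0,Z_0)$. We use the gap
$$\vartheta^n(1-\vartheta)\ge\frac{2^{-n}}{2n}>7n\nu.$$
In the first epoch, every point at which a gradient is evaluated has $z\ge(\vartheta^{n-1}-2n\nu)Z_0$, which is above the slab. Hence $u$ remains zero and $x_1=y_\pi$. At this point,
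$$\nabla\chi_j(x_1)=\Big(\frac{\mathbf 1[j\in S_s]}{\gamma k}\,w_s,\ 0\Big).$$
The second epoch therefore has forcing term $\phi^B$. Its first step gives $u^1=-w_s/n$ and leaves the recursion for $z$ unchanged.

By (22) and induction, every iterate from that step onward satisfies
$$|z|\le(\vartheta+2n\nu)(\vartheta^n+2n\nu)Z_0\le(\vartheta^{n+1}+4n\nu)Z_0,$$
which is below the slab. The rest of the second epoch thus follows (21) with $\phi^B$, and the functions $\chi_j$ play no role in later epochs. By Step 4, the $u$-component of $x_2$ lies in $\mathcal A_s$ and alternates between the two balls afterwards.

It follows that $\|x_t\|\ge1/2$ for all $t$. Since $4Z_0^2=36n^6\,8^{2n(n+1)}<e^{5n^2}$ for large $n$, this proves (a). $\square$

### E.2 Proof of Corollary 2

By Theorem 2(a), the guarantee forces $\gamma L<\log^3n/(n^{1/4}d^{3/4})$. In particular, $\gamma\mu\le1/2$. On the instance $f_j(x)=\frac\mu2\|x\|^2$,
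$$\|x_T\|^2=(1-\gamma\mu)^{2nT}\|x_0\|^2\ge e^{-4\gamma\mu nT}\|x_0\|^2.$$
Hence $T\ge\log(1/\varepsilon)/(4\gamma\mu n)$. Substituting the bound on $\gamma$ completes the proof. $\square$
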